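\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{sassum}{Standing Assumption}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proj}{\mathrm{proj}}

\title{Learning generalized Nash equilibria of monotone games\\
from uncalibrated cost sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized Nash equilibrium learning when each agent sees its cost through a fixed, unknown, strictly increasing sensor characteristic, so that only the order of its readings is meaningful. First, we consider monotone games with Lipschitz costs and pseudo-gradient, on a known compact convex feasible set with nonempty interior. We give a semi-decentralized scheme that applies only feasible inputs and brings the average equilibrium gap of its iterates below $\varepsilon$. The number of measurements is polynomial in the dimension, $1/\varepsilon$ and the regularity constants. Second, we show that comparisons between different joint decisions are essential. If agents can only rank their own decisions with the others held fixed, every randomized method needs a number of queries exponential in a power of these parameters. This holds for smooth, strongly monotone games with affine coupling constraints, even if the queries may violate those constraints. Third, we extend the scheme to exponentially stable nonlinear agents, with a stopping rule for strongly convex costs.
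\end{abstract}

\section{Introduction}

Agents that share a network, a market or a workspace interact through their costs and through common constraints. The standard solution concept is the generalized Nash equilibrium (GNE) \cite{FK}. Payoff-based methods seek a GNE without a model, by measuring the costs. However, a physical measurement is often a distorted version of the cost, because it passes through a transducer whose characteristic is unknown.

An increasing distortion changes neither the preferences of the agents nor the set of GNEs. It does remove both tools on which GNE seeking relies. Monotonicity of the pseudo-gradient is not preserved, and a common price for a shared resource no longer refers to a common unit of cost. We therefore ask whether efficient GNE learning needs the values of the costs, or only their order.

\emph{Literature review:} Extremum seeking was applied to Nash equilibrium problems in \cite{FKB}. Krila\v{s}evi\'c and Grammatico \cite{KG1} brought it to strongly monotone games with coupling constraints and nonlinear dynamical agents, and their paper is our starting point. Merely monotone games are treated in \cite{KG2}, and a stochastic payoff-based method is given in \cite{TK}. All these works measure the costs for which the game is monotone.

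For a single agent, comparisons are enough to minimize a smooth convex function \cite{JNR,KNT}. Preference feedback in continuous games with product action sets is studied in \cite{Bar}. With coupling constraints, Fabiani and Bemporad \cite{FB} learn from best responses and show that the limit is an equilibrium if their parameter estimates converge. Krupa and Bemporad \cite{KB} ask each agent to compare two of its own decisions. They report good numerical results, advocate queries outside the feasible set, and give no convergence guarantee. Monotone surrogate games are fitted to data in \cite{BT}. Exponential query bounds are known for non-monotone problems, such as Brouwer fixed points \cite{HPV} and nonconvex-nonconcave min-max problems \cite{BCCH}. We know of no efficient GNE learning method for monotone games that uses comparisons only.

\emph{Contribution:} The answer depends on which comparisons are available.
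\begin{itemize}
\item Suppose that each agent can compare its own readings at different joint decisions. Then, in every monotone game with Lipschitz data and a known, compact, convex, full-dimensional feasible set, polynomially many feasible measurements make the average equilibrium gap small (Theorem~\ref{t1}). Each agent adapts a scale for its own sensor. The true scale is not identifiable, and the proof does not need it to be learned.
\item Suppose that each agent can only compare its own decisions, with the others held fixed. Then exponentially many queries are needed to find any approximate GNE of some smooth, strongly monotone games (Theorem~\ref{t2}). The queries must respect the local constraints but may violate the coupling constraints. Thus no method in the information models of \cite{FB,KB} has a polynomial worst-case guarantee on these games.
\item The first result extends to exponentially stable nonlinear agents with a known settling bound. If each cost is strongly convex in the agent's own decision, the scheme stops in polynomial time at an approximate GNE (Theorem~\ref{t3}).
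\end{itemize}

Several ingredients are borrowed. Rescaling costs to obtain monotonicity goes back to Rosen \cite{Ros}, who used constant weights. Fitting an unknown monotone link during learning is the idea of \cite{KS}. Our scheme uses exponential weights \cite{CL} and estimates gradient directions by comparisons, as in \cite{KNT}. The lower bound uses the randomized zero-chain argument (see \cite{CDHS}), Fenwick's interval system \cite{Fen}, and logit equilibria \cite{MP} as a smooth form of monotone extension \cite{DF}.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\ball$ is its closed unit ball, and $e_j$ is the $j$th basis vector. We write $u=(u_i,u_{-i})$ for a collective decision and $\proj_S$ for the projection onto $S$. Scalar functions act on vectors entrywise.

\section{Multi-agent dynamical systems}

Agent $i\in\{1,\dots,N\}$ has state $x_i$, decision $u_i\in\Omega_i\subset\R^{m_i}$ and reading $y_i$:
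\begin{equation}\label{plant}
\dot x_i=f_i(x_i,u_i),\qquad y_i=\phi_i(h_i(x)).
\end{equation}
The sensor characteristic $\phi_i:\R\to\R$ is strictly increasing and otherwise arbitrary. It is unknown and need not be continuous. A constant input $u$ has steady state $\pi(u)$, and the steady-state costs are $J_i=h_i\circ\pi$.

Let $m=\sum_i m_i$ and $\Omega=\prod_i\Omega_i$. The coupling constraints define a feasible set $\U\subseteq\Omega$, for example $\U=\{u\in\Omega: Au\le b\}$. Given $u_{-i}$, agent $i$ may choose from $\U_i(u_{-i})=\{v_i:(v_i,u_{-i})\in\U\}$.

\begin{sassum}[Feasible set]
The set $\U$ is known, closed and convex, and $r\ball\subseteq\U\subseteq\ball$ for a known $r>0$.
\end{sassum}

\begin{sassum}[Monotone game]
On $\U$, each $J_i$ is $1$-Lipschitz and differentiable in $u_i$. The pseudo-gradient $F=(F_i)_i$, where $F_i=\nabla_{u_i}J_i$, is monotone and $1$-Lipschitz on $\U$, and $\|F\|\le1$.
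\end{sassum}

The unit constants are a normalization. They are obtained by translating and dilating the decisions and dividing all costs by a common number.

\begin{defn}[Approximate GNE]
A point $u\in\U$ is an $\varepsilon$-GNE if $J_i(u)\le J_i(v_i,u_{-i})+\varepsilon$ for all $i$ and all $v_i\in\U_i(u_{-i})$. The equilibrium gap is
\[
\Gamma(u)=\sum_i\Gamma_i(u),\qquad
\Gamma_i(u)=\max_{v_i\in\U_i(u_{-i})}\ip{F_i(u)}{u_i-v_i}\ge0 .
\]
\end{defn}

Monotonicity makes $J_i$ convex in $u_i$. Hence $u$ is an $\varepsilon$-GNE if every $\Gamma_i(u)\le\varepsilon$, and $\Gamma$ vanishes exactly at the GNEs.

\begin{rem}
The variational GNE, which is the target in \cite{KG1}, cannot be learned here. Take $J_i=c_i(u_i-1)^2$ on $[0,1]^2$, with $c_i>0$ and the constraint $u_1+u_2\le1$. The variational GNE is $u_i=c_i/(c_1+c_2)$. With $\phi_i(s)=s/c_i$, the readings do not depend on $(c_1,c_2)$. We therefore aim at the set of all GNEs.
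\end{rem}

As in \cite{KG1}, the agents communicate with a coordinator. They also share a sampling clock. No agent reports its readings.

\section{Generalized Nash equilibrium learning for static agents}

\subsection{Comparisons between joint decisions}

Given an accuracy $\varepsilon\in(0,1]$, set
\begin{equation}\label{par}
\sigma=\frac{\varepsilon}{100N},\quad \gamma=\frac\sigma4,\quad
\delta=\Big\lceil\frac{20\sqrt m}{r\sigma^5}\Big\rceil^{-1},\quad
H=\frac{18\sqrt m}{\sigma^4\delta},\quad \eta=\frac{\sigma}{NH}.
\end{equation}
We allow a small measurement error, which will later account for transients.

\begin{assum}[Static agents]\label{a1}
When the input $\hat u^s$ is applied at sample $s$, agent $i$ reads $\phi_i(c_i^s)$, where $|c_i^s-J_i(\hat u^s)|\le\delta^2$.
\end{assum}

The input always moves by at most $\delta^2$ between samples. Each agent keeps a list of its record readings. The first reading has label $0$, successive strict record highs have labels $1,2,\dots$, and successive strict record lows have labels $-1,-2,\dots$. The \emph{rank} of a reading is the label of the highest record that does not exceed it, after the list has been updated. Later records do not change this rank.

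Since the input moves slowly, the records are closely spaced in the true cost. They form a ruler with unknown spacings. Agent $i$ represents its guess of these spacings by a probability vector $w_i$ on $\mathbb Z$, with cumulative sums $W_i(k)=\sum_{k'\le k}w_{i,k'}$. We write $w=(w_i)_i$.

The scheme starts from $u^0=0$ and $w^0_{i,k}=w^1_{i,k}\propto(1+|k|)^{-2}$. Round $t=0,1,\dots$ has five steps.

\emph{1. Dither.} Take a sample at $u^t$. Then sweep each coordinate in turn through the offsets $0\to\delta\to-\delta\to0$, in steps of $\delta^2$. If a point is visited more than once, the steps below use its first reading in this round.

\emph{2. Gradient estimate.} Let $j$ be a coordinate of agent $i$. Let $k_0$ and $k_j$ be the ranks of its readings at $u^t$ and $u^t+\delta e_j$. Define a linear map $B^t$ and an estimate $g^t$ by
\begin{equation}\label{est}
(B^tw)_j=\frac3\delta\big(W_i(k_j)-W_i(k_0)\big),\qquad g^t=B^tw^t .
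\end{equation}

\emph{3. Preferred deviation.} Among the vectors $\pm e_j$ of its own coordinates, agent $i$ picks one, $\hat e$, with the highest reading at $u^t+\delta\hat e$. For each own coordinate $j$, it finds the least $n_j\in\{-1,-1+\delta,\dots,1\}$ such that the reading at $u^t+n_j\delta\hat e$ is at least that at $u^t+\delta e_j$. It then chooses a minimizer $v_i^t$ of $v\mapsto\sum_jn_jv_j$ over $\U_i(u^t_{-i})$.

\emph{4. Decision update.} The coordinator computes
\begin{equation}\label{upd}
u^{t+1}=\proj_{(1-\sigma)\U}\big(u^t-\gamma(g^t+\sigma u^t)\big).
\end{equation}
The input moves to $u^{t+1}$ along a segment, in steps of at most $\delta^2$.

\emph{5. Scale update.} Put $d^t=u^{t+1}-u^t$, $\bar v^t=u^t+(v^t-u^t)/N$ and $a^t=u^{t+1}-(1-\sigma)\bar v^t$. For $t\ge1$, set
\begin{equation}\label{hedge}
\rho^t=(B^t)^\top a^t+\sigma^{-4}(B^t-B^{t-1})^\top d^t,\qquad
w^{t+1}_{i,k}\propto w^t_{i,k}\exp\big(\eta\rho^t_{i,k}/H\big).
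\end{equation}

The maps $B^t$ are block diagonal and have finitely many nonzero entries. Thus \eqref{hedge} is a finite computation that each agent performs with its own data. The first term of $\rho^t$ stretches the scale where the agent wants to deviate. The second term favors scales that damp the motion of the iterates.

\begin{thm}[GNE learning from comparisons]\label{t1}
Let the Standing Assumptions and Assumption~\ref{a1} hold. Then every input applied by the scheme lies in $\U$, each round takes at most $7m/\delta^2$ samples, and
\[
\frac1T\sum_{t=1}^T\Gamma(u^t)\le\varepsilon\qquad\text{for every }T\ge\eta^{-3}.
\]
Here $1/\delta\le1/\eta=O\big(mN^{11}r^{-1}\varepsilon^{-10}\big)$, with an absolute constant.
\end{thm}
\begin{proof} See Appendix~\ref{appA}. \end{proof}

\begin{rem}
All but a fraction $\sqrt\varepsilon$ of the iterates are therefore $\sqrt\varepsilon$-GNEs. The bound does not depend on the sensors, and no excitation condition on closed-loop signals is assumed. We do not claim that $u^t$ or $w^t$ converges. The exponents are large and have not been optimized.
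\end{rem}

\subsection{Unilateral comparisons}

To compute a rank, an agent compares readings taken under different decisions of the others. The definition of a GNE involves no such comparison. Nevertheless, efficient learning is impossible without them.

\begin{defn}[Unilateral query]
A unilateral query is a point $u\in\Omega$, which need not lie in $\U$. The answer is, for every $i$, the complete order that $J_i(\cdot,u_{-i})$ induces on $\Omega_i$.
\end{defn}

One answer determines all pairwise preferences at $u$ in the sense of \cite{KB}, and all best responses, with or without the coupling constraints.

\begin{thm}[Unilateral comparisons are not enough]\label{t2}
There is a constant $c$ such that, for every large integer $D$, there are $\mu,\varepsilon\ge D^{-c}$ and a finite family of games with the following properties.
\begin{enumerate}
\item[(i)] The games share the sets $\Omega_i$ (one ball and several intervals) and at most $D^c$ affine coupling constraints. They satisfy the Standing Assumptions with $m,1/r\le D^c$.
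\item[(ii)] The costs are $C^2$, with Hessians bounded by $1$ on $\Omega$, and $F$ is $\mu$-strongly monotone on all of $\R^m$.
\item[(iii)] For every randomized algorithm that makes fewer than $2^D$ unilateral queries, there is a game in the family on which it outputs an $\varepsilon$-GNE with probability at most $2^{-D}$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{appB}. \end{proof}

\section{Generalized Nash equilibrium learning for dynamical agents}

We return to \eqref{plant} and assume a known settling bound.

\begin{assum}[Exponential stability]\label{a2}
There are a set $\mathcal X$ containing the initial state and known constants $M\ge1$, $\kappa>0$ with the following property. For each constant input $u\in\U$, every solution starting in $\mathcal X$ exists for all times, stays in $\mathcal X$, and satisfies $\|x(t)-\pi(u)\|\le Me^{-\kappa t}$. Each $h_i$ is $M$-Lipschitz on $\mathcal X\cup\pi(\U)$.
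\end{assum}

Each input is now held for time $\kappa^{-1}\ln(M^2/\delta^2)$ before the reading is taken.

We also define an optional stopping test with parameter $\theta\in(0,1]$. After Step 3, each agent in turn moves to $u_i^t+\theta(v_i^t-u_i^t)$ and back, in steps of at most $\delta^2$. Agent $i$ is \emph{content} if $\|v_i^t-u_i^t\|\le\theta$, or if its reading at this test point is not lower than its reading at $u^t$. When all agents are content, the input is frozen at $u^t$.

\begin{thm}[Dynamic GNE learning]\label{t3}
Let the Standing Assumptions and Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(i)] The conclusions of Theorem~\ref{t1} hold for the closed loop. In particular, the input lies in $\U$ at all times.
\item[(ii)] Suppose that each $J_i$ is $\mu$-strongly convex in $u_i$, with known $\mu\in(0,1]$. Run the scheme with $\varepsilon=\mu\theta^3/4$ and the stopping test. Within time $\kappa^{-1}\ln(2M)\,\poly(m,1/r,1/\mu,1/\theta)$, the input is frozen at a $3\theta$-GNE $\bar u$. The state then converges exponentially to $\pi(\bar u)$.
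\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{appC}. \end{proof}

Part (ii) also holds for static agents. On the games of Theorem~\ref{t2}, it therefore finds an $\varepsilon$-GNE deterministically with $D^{O(1)}$ comparisons.

\section{Illustrative applications}

\subsection{Connectivity control}
In the robotic example of \cite{KG1}, agent $i$ has a source at $s_i$ and steady-state cost $\|u_i-s_i\|^2+c\sum_j\|u_i-u_j\|^2$. The robots stay in a rectangle and satisfy $\|u_i-u_j\|_\infty\le b$. This game is strongly monotone. If the position loops satisfy Assumption~\ref{a2}, Theorem~\ref{t3} applies when each robot observes any strictly increasing function of its cost. The setpoints then respect the connectivity constraints throughout.

\subsection{Markets with unknown utilities}
Consider Cournot costs $J_i=u_i(\sum_ju_j-a_i)$ with shared capacity constraints. Suppose that only a disutility $\phi_i(J_i)$ can be evaluated. The observed game may be far from monotone. For $\phi_i(s)=-e^{-s}$, the second derivative of the observed cost in $u_i$ is $e^{-J_i}(2-F_i^2)$, which can be negative.

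Theorem~\ref{t1} still applies. If the $\phi_i$ are $L$-Lipschitz on the range of the costs, an $\varepsilon$-GNE for the $J_i$ is an $L\varepsilon$-GNE of the observed game. The same argument covers any game obtained from one satisfying the Standing Assumptions by unknown, Lipschitz, strictly increasing changes of the costs.

\section{Conclusion}

In monotone games with Lipschitz data and a known full-dimensional convex feasible set, approximate GNEs can be learned with polynomially many feasible measurements from the order of each agent's readings. Unilateral preferences determine the same equilibria, yet locating one from them can take exponentially many queries, even under strong monotonicity. Practical exponents, random measurement noise and slowly drifting sensors remain to be studied.

\appendix
\section{Proof of Theorem \ref{t1}}\label{appA}

\emph{Outline of the proof:} The true spacings of the records give a scale $w^*$ with $B^tw^*\approx F(u^t)$. We view $\ip{\rho^t}{w}$ as a reward. On average, $w^*$ earns about $\Gamma(u^t)/N$ more than $w^t$, or better. Exponential weights make this advantage small.

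Convexity gives $(1-\sigma)\U+\sigma r\ball\subseteq\U$, and $\delta\le\sigma r$. Hence all inputs are feasible. A round takes at most $1+4m/\delta+2/\delta^2\le7m/\delta^2$ samples. Below we only use the weaker bound $\eta^{-2}$. Fix $T\ge\eta^{-3}$ and write $F^t=F(u^t)$.

\begin{lem}\label{ruler}
There are probability vectors $w_i^*$, supported on $\{k:1+|k|\le T^2\}$, such that $\|B^tw^*-F^t\|\le\sigma^5$ for $0\le t\le T$.
\end{lem}
\begin{proof}
Fix $i$. Let $\ell_k$, $k_-\le k\le k_+$, be the values $c_i^s$ at the records set up to the end of round $T$. There are at most $(T+1)\eta^{-2}\le T^2$ of them. Consecutive values $c_i^s$ differ by at most $3\delta^2$. Hence $0<\ell_k-\ell_{k-1}\le3\delta^2$, and a sample of rank $k$ satisfies $0\le c_i^s-\ell_k\le3\delta^2$. Also $\ell_{k_+}-\ell_{k_-}\le2+2\delta^2\le3$.

Put $w^*_{i,k}=(\ell_k-\ell_{k-1})/3$ for $k_-<k\le k_+$, and place the remaining mass on $k_-$. Then $(B^tw^*)_j=(\ell_{k_j}-\ell_{k_0})/\delta$. This is within $5\delta$ of $(J_i(u^t+\delta e_j)-J_i(u^t))/\delta$, and so within $6\delta$ of $\ip{F^t}{e_j}$. Finally, $6\sqrt m\,\delta\le\sigma^5$.
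\end{proof}

\begin{lem}\label{dir}
For all $i$ and $t$, $\Gamma_i(u^t)\le\ip{F_i^t}{u_i^t-v_i^t}+\sigma$.
\end{lem}
\begin{proof}
Let $p,p'$ be offsets of norm at most $\delta$ in the coordinates of agent $i$. The value $c_i^s$ at $u^t+p$ is within $\frac32\delta^2$ of $J_i(u^t)+\ip{F^t}{p}$. So, if the reading at $u^t+p$ is at least that at $u^t+p'$, then $\ip{F^t}{p-p'}\ge-3\delta^2$.

Put $c=\ip{F^t}{\hat e}\le1$. The choice of $\hat e$ gives $c\ge\|F_i^t\|_\infty-3\delta$. The choice of $n_j$ gives $cn_j\ge\ip{F^t}{e_j}-3\delta$. If $n_j>-1$, its minimality gives $cn_j\le\ip{F^t}{e_j}+4\delta$. If $n_j=-1$, the same inequality follows from the lower bound on $c$. Thus $|\ip{F^t}{e_j}-cn_j|\le4\delta$. If $c<0$, then $\|F_i^t\|_\infty\le3\delta$, and this estimate also holds with $c$ replaced by $0$.

Therefore $F_i^t$ is within $4\sqrt m\,\delta$ of a nonnegative multiple of $(n_j)_j$. For $v\in\U_i(u^t_{-i})$, the choice of $v_i^t$ then gives $\ip{F_i^t}{v_i^t-v}\le8\sqrt m\,\delta\le\sigma$.
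\end{proof}

\emph{Reward of the true scale:} The point $\bar v^t$ is the average of the points $(v_i^t,u^t_{-i})$, so it lies in $\U$. Hence $\|a^t\|,\|d^t\|\le2$. Since $a^t=d^t+(u^t-v^t)/N+\sigma\bar v^t$, Lemma~\ref{dir} gives
\[
\ip{F^t}{a^t}\ge\Gamma(u^t)/N-\|d^t\|-2\sigma .
\]
With Lemma~\ref{ruler}, for $1\le t\le T$,
\begin{equation}\label{A1}
\ip{\rho^t}{w^*}\ge\frac{\Gamma(u^t)}N-\|d^t\|-8\sigma+\sigma^{-4}\ip{F^t-F^{t-1}}{d^t}.
\end{equation}

\emph{Reward of the current scale:} Test the projection \eqref{upd} at the point $(1-\sigma)\bar v^t$. This gives $\ip{g^t+\sigma u^t+d^t/\gamma}{a^t}\le0$, and so $\ip{g^t}{a^t}\le2\sigma+8\|d^t\|/\sigma$.

By \eqref{est}, each column of $B^t$ has norm at most $3\sqrt m/\delta$. Hence $\|\rho^t\|_\infty\le H$, and $\|w_i^t-w_i^{t-1}\|_1\le e^{2\eta}-1\le3\eta$. It follows that
\[
\sigma^{-4}\,|\ip{B^{t-1}(w^t-w^{t-1})}{d^t}|\le H\eta\le\sigma .
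\]
Therefore
\begin{equation}\label{A2}
\ip{\rho^t}{w^t}\le3\sigma+\frac8\sigma\|d^t\|+\sigma^{-4}\ip{g^t-g^{t-1}}{d^t}.
\end{equation}

\emph{Monotonicity term:} The map $F+\sigma\,\mathrm{Id}$ is $\sigma$-strongly monotone and $2$-Lipschitz. So $\mathrm{Id}-\gamma(F+\sigma\,\mathrm{Id})$ has Lipschitz constant at most $(1-\sigma^2/4)^{1/2}\le q:=1-\sigma^2/8$. This gives the first inequality below. Firm nonexpansiveness of the projection gives the second:
\begin{align*}
\ip{d^t}{(1-\gamma\sigma)d^{t-1}-\gamma(F^t-F^{t-1})}&\le q\|d^t\|\|d^{t-1}\|,\\
\ip{d^t}{(1-\gamma\sigma)d^{t-1}-\gamma(g^t-g^{t-1})}&\ge\|d^t\|^2 .
\end{align*}
Subtract them and combine the result with \eqref{A1} and \eqref{A2}:
\[
\ip{\rho^t}{w^*-w^t}\ge\frac{\Gamma(u^t)}N-11\sigma-\frac9\sigma\|d^t\|
+\frac4{\sigma^5}\big(\|d^t\|^2-q\|d^t\|\|d^{t-1}\|\big).
\]
The sum of the last bracket over $1\le t\le T$ is at least $\frac{\sigma^2}8\sum_t\|d^t\|^2-2$. Also $9s/\sigma-s^2/(2\sigma^3)\le41\sigma$ for all real $s$. Hence
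\begin{equation}\label{A3}
\sum_{t=1}^T\ip{\rho^t}{w^*-w^t}\ge\frac1N\sum_{t=1}^T\Gamma(u^t)-52\sigma T-8\sigma^{-5}.
\end{equation}

\emph{Regret bound:} By Hoeffding's lemma, the logarithm of the normalizing factor in \eqref{hedge} is at most $\eta\ip{\rho_i^t}{w_i^t}/H+\eta^2/2$. Since $w^{T+1}_{i,k}\le1$, telescoping gives
\[
\sum_{t=1}^T\big(\rho^t_{i,k}-\ip{\rho_i^t}{w_i^t}\big)\le\frac H\eta\ln\frac1{w^1_{i,k}}+\frac{H\eta T}2\qquad\text{for all }k.
\]
On the support of $w_i^*$ we have $\ln(1/w^1_{i,k})\le\ln(3T^4)\le T^{1/3}\le\eta^2T$, because $T\ge\eta^{-3}\ge10^6$. Average over $k$ with the weights $w_i^*$ and sum over $i$. This bounds the left side of \eqref{A3} by $2NH\eta T=2\sigma T$. As $T\ge\sigma^{-6}$, the average gap is at most $62N\sigma\le\varepsilon$. \qed

\section{Proof of Theorem \ref{t2}}\label{appB}

\emph{Outline of the proof:} We build a strongly monotone field $\Phi$ and a field $G$ at an acute angle to it. The values of $G$ disclose $2^D$ random vectors one at a time. We write $\Phi$ as a nonnegative combination of constraint normals that do not obstruct motion along $-G$. The coefficients extend to a nonnegative monotone map, which is the main part of the pseudo-gradient. Its magnitudes never show in the unilateral preferences, which depend only on $G$ and a cutoff.

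Symbols introduced in this appendix are local to it. Put $T=2^D$ and $B=5D^2$. We write $\poly$ for a bound $D^{O(1)}$ that is uniform over the family. A \emph{small} parameter is a sufficiently small inverse polynomial. Such parameters are fixed in order of appearance and are common to all games. A map is \emph{tame} if it is $C^2$ and its value at $0$ and its first two derivatives are bounded by $\poly$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth convex $\varsigma$ with $\varsigma(t)=0$ for $t\le-1$ and $\varsigma(t)=t$ for $t\ge1$. Then $\varsigma(t)\ge\max(t,0)$ and $0\le\varsigma'\le1$.

\subsection{The two fields}

For $1\le j\le T$, let $I_j$ consist of the $2^v$ consecutive integers ending at $j$, where $2^v$ is the largest power of two dividing $j$. Each set $\{1,\dots,k\}$ is a disjoint union of sets $I_j$, $j\in Q_k$, where $k\in Q_k\subseteq\{1,\dots,k\}$ and $|Q_k|\le D$. The set $E_k=\{j\le T:k+1\in I_j\}$ lies in $\{k+1,\dots,T\}$ and has at most $D+1$ elements. If $j<k$, then $|E_j\cap Q_k|=1$.

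In $\R^T$, let $q^k=\mathbf 1_{Q_k}$ and $f^k=-q^k-2D\,\mathbf 1_{E_k}$. Then $\|f^k\|_1\le B$ and, for $j<k$,
\begin{equation}\label{B1}
\ip{f^k-f^j}{q^k-q^j}=2D-\|q^k-q^j\|^2\ge0 .
\end{equation}

\begin{lem}\label{psi}
There is a smooth monotone $\Psi:\R^T\to\R^T$ with $\|\Psi\|_1\le B$ and
\[
\ip{\Psi(q)-f^k}{q-q^k}\ge-\tfrac14\qquad\text{for all }q,k.
\]
As a map from $\ell_\infty$ to $\ell_1$, it has first derivative at most $B^3$ and second derivative at most $\poly$.
\end{lem}
\begin{proof}
The matrix $S_{kj}=\frac12\ip{f^j-f^k}{q^j+q^k}$ is skew-symmetric, with entries at most $2B$ in modulus. Put $s_k=\ip{f^k}{q}$. By Brouwer's theorem, there are a positive probability vector $\lambda$ and a scalar $c$ such that
\begin{equation}\label{logit}
\ln\lambda=4D(s+S\lambda)-c\mathbf 1 .
\end{equation}
Define $\Psi(q)=\sum_k\lambda_kf^k$. Two solutions satisfy
\[
4D\ip{\lambda-\bar\lambda}{s-\bar s}=\ip{\lambda-\bar\lambda}{\ln\lambda-\ln\bar\lambda}.
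\]
This proves that $\lambda$ is unique and that $\Psi$ is monotone.

Linearize \eqref{logit} along a line with $\|q'\|_\infty\le1$ and pair with $\lambda'$. By the Cauchy--Schwarz inequality,
\[
\|\lambda'\|_1^2\le\sum_k(\lambda_k')^2/\lambda_k=4D\ip{\lambda'}{s'}.
\]
Thus the linearization in $(\lambda,c)$ is injective, $\lambda$ is smooth, and $\|\lambda'\|_1\le4DB\le B^2$. Pairing with $\lambda$ instead bounds $c'$, so $\|\lambda'/\lambda\|_\infty\le\poly$. Differentiating again and pairing with $\lambda''$ gives $\|\lambda''\|_1\le\|\lambda'/\lambda\|_\infty^2$. These are the derivative bounds.

Finally, \eqref{logit} gives
\[
4D\big(s_k+(S\lambda)_k-\ip\lambda s\big)=\ln\lambda_k-\ip{\lambda}{\ln\lambda}\le\ln T\le D .
\]
By \eqref{B1}, $S_{kj}\ge\ip{f^j-f^k}{q^k}$. So the bracket is at least $\ip{f^k-\Psi(q)}{q-q^k}$.
\end{proof}

Set $\tau=1/(2600B^6)$, $\eta=\tau^2/(50B^2)$ and $n=\lceil10D/\eta^2\rceil$. The games are indexed by vectors $a_1,\dots,a_T\in\{\pm n^{-1/2}\}^n$ such that
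\begin{equation}\label{coh}
|\ip{a_i}{a_j}|\le\eta\qquad(i\ne j).
\end{equation}
For $\xi\in\R^n$, put $q_i=\ip{a_i}\xi$, $\chi_i=\chi(|q_i|/\tau)$ and $\tilde q_i=\chi_iq_i$. Put $\pi_1=1$ and $\pi_j=\chi(2\sum_{i\ge j-1}\chi_i)$ for $j\ge2$. Define
\begin{gather*}
\Phi(\xi)=\xi+\sum_j\Psi_j(q)a_j,\qquad G(\xi)=\xi+\sum_j\pi_j\Psi_j(\tilde q)a_j,\\
\zeta(\xi)=(1-\chi_T)\big(1-\chi(\|\xi\|/B-2)\big).
\end{gather*}
By Lemma~\ref{psi}, $\Phi$ is tame and $1$-strongly monotone. Both $\Phi(\xi)$ and $G(\xi)$ lie within distance $B$ of $\xi$. The cutoff $\zeta$ is tame and supported in $4B\ball$. It equals $1$ if $|q_T|\le\tau$ and $\|\xi\|\le3B$.

\begin{lem}\label{guide}
(a) $G$ is tame on $5B\ball$.

(b) If $\zeta(\xi)>0$, then $\|G\|\ge1/(10B)$ and $\ip G\Phi\ge1/(200B^2)$.

(c) If $|q_i|\le\tau$ for all $i\ge k$, then $G(\xi)$ and $\zeta(\xi)$ do not change when these $q_i$ are replaced by $0$. The resulting formulas involve only $\xi,a_1,\dots,a_k$.
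\end{lem}
\begin{proof}
(a) Suppose that $M$ indices have $|q_i|>\tau$. Summing the signed $a_i$ gives $M\tau\le5B\sqrt{M+M^2\eta}$, so $M\le50B^2/\tau^2$. Thus the $\pi_j$ are uniformly tame on this ball. The $\ell_1$ bounds of Lemma~\ref{psi} give the claim.

(b) Write $\psi=\Psi(\tilde q)$. We have $\|q-\tilde q\|_\infty\le2\tau$ and, by \eqref{coh},
\begin{equation}\label{B2}
|\ip{a_j}G-q_j-\pi_j\psi_j|\le\eta B\le\tau .
\end{equation}
Let $k$ be the last index with $\pi_k=1$. Then $\pi_j=1$ for $j\le k$, and $|q_i|<2\tau$ for $i\ge k$. For $k=T$, the latter follows from $\zeta>0$.

Put $\beta=\|G\|+3\tau$ and $y=\psi-f^k$. For $j\le k$, \eqref{B2} gives $|\tilde q_j-q^k_j+y_j|=|\tilde q_j+\psi_j|\le\beta$. For $j>k$, $|\tilde q_j-q_j^k|\le\beta$. Since $\|y\|_1\le2B$, Lemma~\ref{psi} gives
\[
-\tfrac14\le\ip y{\tilde q-q^k}\le-y_k^2+2B\beta .
\]
Moreover, $y_k=1+\psi_k\ge1-2\beta$. If $\beta\le1/(8B)$, these inequalities give $9/16\le y_k^2\le1/2$, a contradiction. So $\|G\|\ge1/(10B)$.

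Next, $\Phi-G$ is within $2\tau B^3$ of $\sum_j(1-\pi_j)\psi_ja_j$. If $\pi_j<1$, then $|q_j|<2\tau$. By \eqref{B2}, the inner product of this sum with $G$ is therefore at least $-3\tau B$. Since $\|G\|\le5B$, we get $\ip G\Phi\ge\|G\|^2-13\tau B^4\ge1/(200B^2)$.

(c) In this case $\chi_i=\tilde q_i=0$ for $i\ge k$, and $\pi_j=0$ for $j>k$.
\end{proof}

\subsection{Constraint normals}

Put $\alpha=1/(1000nB^3)$ and $h=\alpha/(20B)$. Let $l=(p,j,\iota,k)$ range over $1\le p,j\le n$, $\iota=\pm1$ and the integers $k$ with $|k|h\le121B^2\sqrt n$. Define
\[
r_l=\iota e_j+khe_p,
\]
and let $R$ be the matrix with rows $r_l^\top$. It has $\poly$ rows and does not depend on the $a_i$.

\begin{lem}\label{frame}
There is a tame map $\rho^0\ge0$ on $\R^n$ with $R^\top\rho^0=\Phi$. If $\rho^0_l(\xi)>0$, then $\zeta(\xi)<1/4$ or $\ip{r_l}{G(\xi)}\ge\alpha/2$.
\end{lem}
\begin{proof}
Suppose first that $\zeta>0$. The numbers $\chi(20B\sqrt n|G_p|)$ sum to at least $1$ by Lemma~\ref{guide}(b). Normalize them to weights $\kappa_p$ with sum $1$. For $\kappa_p>0$, put
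\begin{equation}\label{vec}
t_{pj\iota}=(\alpha-\iota G_j)/G_p,\qquad v_{pj\iota}=\iota e_j+t_{pj\iota}e_p .
\end{equation}
Then $\ip{v_{pj\iota}}G=\alpha$. Direct expansion gives, for each such $p$,
\[
\Phi=\sum_{j,\iota}c_{j\iota}v_{pj\iota},\qquad c_{j\iota}=\frac{\ip G\Phi}{2n\alpha}+\frac{\iota\Phi_j}2 .
\]
Here $c_{j\iota}\ge0$, by Lemma~\ref{guide}(b) and $\|\Phi\|\le5B$.

Let $\mathcal N$ be the centered cubic B-spline. It is $C^2$, nonnegative and supported in $[-2,2]$, with $\sum_k\mathcal N(t-k)=1$ and $\sum_kk\,\mathcal N(t-k)=t$. Thus $v_{pj\iota}$ is the convex combination of the $r_{(p,j,\iota,k)}$ with weights $\mathcal N(t_{pj\iota}/h-k)$. Each vector used satisfies $\ip{r_l}G\ge\alpha-2h\cdot5B=\alpha/2$.

Set $\rho_l^0=\chi(8\zeta)\,\kappa_p\,c_{j\iota}\,\mathcal N(t_{pj\iota}/h-k)$, extended by zero. This represents $\chi(8\zeta)\Phi$. To represent the rest, add $\frac12(1-\chi(8\zeta))\big((1+\Phi_j^2)^{1/2}+\iota\Phi_j\big)$ to the entry $(1,j,\iota,0)$. All denominators are at least $1/\poly$ on the relevant supports, so $\rho^0$ is tame.
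\end{proof}

\subsection{A nonnegative monotone extension}

Define $b_l=4-8\chi(4\zeta)\big(1-\chi(4\ip{r_l}G/\alpha)\big)\in[-4,4]$. Then:
\begin{itemize}
\item $b_l=4$ if $\ip{r_l}G\ge\alpha/2$, and also if $\rho_l^0>0$;
\item $b_l=-4$ and $\rho^0_l=0$ if $\zeta\ge1/2$ and $\ip{r_l}G\le\alpha/4$.
\end{itemize}
Let $\bar b=b+\rho^0/\epsilon_0$, with $\epsilon_0$ small. By the first property,
\[
\tilde\Phi:=\epsilon_0R^\top\varsigma(\bar b)=\Phi+\epsilon_0R^\top\varsigma(b),
\]
so $\tilde\Phi$ is $\frac12$-strongly monotone. For a vector $z=(z_l)_l$ and small $\gamma$, set
\[
s=(z-R\xi)/\gamma,\qquad \rho=\epsilon_0\varsigma(\bar b+s),\qquad \omega=\varsigma(\bar b+s)-\varsigma(\bar b).
\]

Let $\Delta$ denote differences between two pairs $(\xi,z)$. Since $0\le\epsilon_0\varsigma'\le1$, we have $\ip{\Delta\rho}{\Delta s+\Delta\bar b}\ge\|\Delta\rho\|^2$. If $\gamma\,\mathrm{Lip}(\bar b)^2\le1/2$, it follows that
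\begin{equation}\label{B3}
\begin{split}
\ip{\Delta(\tilde\Phi-R^\top\rho)}{\Delta\xi}+\ip{\Delta\rho}{\Delta z}
&=\ip{\Delta\tilde\Phi}{\Delta\xi}+\gamma\ip{\Delta\rho}{\Delta s}\\
&\ge\tfrac14\|\Delta\xi\|^2+\tfrac\gamma2\|\Delta\rho\|^2 .
\end{split}
\end{equation}
For fixed $z$, the map $\tilde\Phi-R^\top\rho=-\epsilon_0R^\top\omega$ is therefore strongly monotone in $\xi$. So the equation
\begin{equation}\label{lat}
R^\top\omega(\xi,z)=0
\end{equation}
has a unique solution $\xi(z)$, which is tame by implicit differentiation.

From now on, a function of $z$ alone is evaluated at $\xi(z)$. The first inner product in \eqref{B3} then vanishes, so $\rho(z)$ is monotone. Uniqueness in \eqref{lat} gives two more facts.
\begin{enumerate}
\item[(F1)] For every $x\in\R^n$, $\xi(Rx)=x$ and $\omega(Rx)=0$.
\item[(F2)] If $\rho_l(z)=0$, then lowering $z_l$ changes none of $\xi,\rho,\omega$.
\end{enumerate}

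\subsection{The game}

Let $Z=1+4B\max_l\|r_l\|$. Agent $0$ chooses $u_0\in2B\ball$, and agent $l$ chooses $z_l\in[-Z,Z]$. The coupling constraints are $Ru_0\le z$. Define the following functions of $z$:
\begin{align*}
\vartheta&=\chi(2\zeta)\big(1-\chi(\|\omega\|)\big),& X&=\vartheta\,(\xi-G),\\
\vartheta_l&=\vartheta\big(1-\chi(8\ip{r_l}G/\alpha)\big),& Y_l&=\vartheta_l(\ip{r_l}\xi+\gamma)-(1-\vartheta_l)(Z+1).
\end{align*}
Let $\Lambda(t)=\Lambda_0t+\frac\gamma8\varsigma(4t/\gamma-1)$, with $\Lambda_0=\gamma^2/(64Z^2)$. Then $\Lambda(0)=0$, $\Lambda_0\le\Lambda'\le1$, and
\begin{equation}\label{lop}
\int_0^\gamma\Lambda\ge\frac{\gamma^2}{16}>\int_{-2Z}^0|\Lambda| .
\end{equation}
With $\nu$ small, the costs are
\[
J_0=\frac\nu2\|u_0-X(z)\|^2,\qquad J_l=\int_0^{z_l}F_l(t,z_{-l})\,dt,\qquad
F_l(z)=\rho_l(z)+\nu\Lambda\big(z_l-Y_l(z)\big).
\]

The pair $(X,Y)$ is a $\poly$-Lipschitz function of $(\xi,\rho)$. By \eqref{B3} and the inequality $a(a-b)\ge(a^2-b^2)/2$,
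\[
\ip{\Delta F}{\Delta u}\ge\tfrac14\|\Delta\xi\|^2+\tfrac\gamma2\|\Delta\rho\|^2
+\tfrac{\nu\Lambda_0}2\|\Delta u\|^2-\tfrac\nu2\|\Delta(X,Y)\|^2\ge\mu\|\Delta u\|^2,
\]
where $u=(u_0,z)$ and $\mu=\nu\Lambda_0/2$.

The costs are $C^2$, with derivatives bounded by $\poly$ on $\Omega$. The feasible set has diameter $\poly$ and contains a ball of radius $1/\poly$ around $(0,\frac12\mathbf 1)$. After a translation and polynomial rescalings of decisions and costs, (i) and (ii) hold. We prove (iii) in the present coordinates.

\subsection{What a query reveals}

Let $z^{(l)}$ be $z$ with $z_l$ replaced by $-Z$, and put $Y_l^0=Y_l(z^{(l)})$.

\begin{lem}\label{pref}
The cost $J_l(\cdot,z_{-l})$ orders $[-Z,Z]$ in the same way as $t\mapsto\int_0^{t-Y_l^0}\Lambda$. If $Y_l^0>-Z$ and $z_l\le Y_l^0+\gamma$, then $\rho_l(z)=0$.
\end{lem}
\begin{proof}
If $Y_l^0\le-Z$, then $F_l(z^{(l)})\ge0$, and both functions are strictly increasing.

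Otherwise $\vartheta_l(z^{(l)})>0$, so $\bar b_l=-4$ at $\xi^0=\xi(z^{(l)})$. As long as $z_l\le\ip{r_l}{\xi^0}+3\gamma$, we have $\rho_l(\xi^0,z)=0$, and $\xi^0$ still solves \eqref{lat}. This range contains $[-Z,Y_l^0+\gamma]$. On that interval, $F_l=\nu\Lambda(z_l-Y_l^0)$, so the two functions agree up to a positive factor and a constant. By \eqref{lop}, their value at $Y_l^0+\gamma$ exceeds all their values to its left. To its right, both are strictly increasing by convexity.
\end{proof}

The answer to a query $(u_0,z)$ is thus determined by $X(z)$ and the numbers $Y_l(z^{(l)})$.

\begin{lem}\label{local}
To each $z$ one can assign at most $2n$ points of $4B\ball$, independently of the $a_i$, with the following property. The values $X(z)$ and $Y(z)$ are determined by $z$ and by the restrictions of $G$ and $\zeta$ to the balls of radius $\tau/2$ around these points.
\end{lem}
\begin{proof}
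Let $\hat\omega=\varsigma(b+s)-\varsigma(b)$. It depends on the game only through $G(\xi)$ and $\zeta(\xi)$. If $\rho_l^0=0$, then $\omega_l=\hat\omega_l$. Otherwise $b_l=4$. In that case both entries equal $s_l$ when $s_l\ge-3$, and both are at most $-3$ when $s_l<-3$. Hence $\omega=\hat\omega$ whenever either has norm below $2$.

Call $\xi$ \emph{admissible} if $\zeta(\xi)>1/2$, $\|\hat\omega\|<2$ and $R^\top\hat\omega=0$. An admissible point solves \eqref{lat}. It therefore equals $\xi(z)$ and determines $X$ and $Y$. If there is none, then $\vartheta(z)=0$, so $X=0$ and $Y_l=-Z-1$. It remains to locate the admissible points.

Let $P=\{\xi'\in4B\ball:R\xi'\ge z-6\gamma\mathbf 1\}$. If $P$ is nonempty, assign to $z$ one minimizer over $P$ of each of the $2n$ functions $\pm\xi'_p$. Let $\xi$ be admissible. Since $\hat\omega_l\ge s_l-4$, we have $s_l<6$ for all $l$, so $\xi\in P$. Also $s_l>-2$ whenever $b_l=4$.

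Choose $p$ with $|G_p(\xi)|$ largest. Let $\xi'$ be the assigned minimizer of $\mathrm{sign}(G_p)\,\xi'_p$. Put $y=\xi'-\xi$ and $t=y_p/G_p\le0$. Then $\ip{r_l}y\ge-8\gamma$ whenever $b_l=4$. By the proof of Lemma~\ref{frame}, each vector $v_{pj\iota}$ in \eqref{vec} is a convex combination of such $r_l$. Hence
\[
\iota(y_j-G_jt)+\alpha t\ge-8\gamma\qquad\text{for all }j\text{ and }\iota=\pm1 .
\]
This says that $|y_j-G_jt|+\alpha|t|\le8\gamma$. So $\|y\|\le8\gamma(\sqrt n+5B/\alpha)\le\tau/2$, because $\gamma$ is small.
\end{proof}

\subsection{Location of the equilibria}

\begin{lem}\label{loc}
For small $\varepsilon$, every $\varepsilon$-GNE $(u_0,z)$ satisfies $|\ip{a_T}{u_0}|>\tau/2$.
\end{lem}
\begin{proof}
Suppose that $|\ip{a_T}{u_0}|\le\tau/2$. By Lemma~\ref{pref}, the feasible best response of agent $l$ is $\max(\ip{r_l}{u_0},Y_l^0)$. By strong convexity, $z_l$ is within $\varepsilon'=\sqrt{2\varepsilon/\mu}\le\gamma/4$ of it.

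If $Y_l^0>\ip{r_l}{u_0}$, Lemma~\ref{pref} gives $\rho_l(z)=0$. Lower each such $z_l$ to $\ip{r_l}{u_0}$, and call the result $z'$. By (F2), $\xi,\rho,\omega$ are the same at $z$ and $z'$. Also $\|z'-Ru_0\|_\infty\le\varepsilon'$. By (F1) and tameness, $(\xi,\omega)$ is within $\poly\cdot\varepsilon'$ of $(u_0,0)$. For small $\varepsilon$, this gives $\zeta(\xi)=1$ and $\vartheta(z)=1$. Writing $\bar G=G(u_0)$, we obtain
\begin{equation}\label{B4}
\|u_0-X(z)-\bar G\|\le\poly\cdot\varepsilon'\le\|\bar G\|/4 .
\end{equation}

Now let $\ip{r_l}{\bar G}<0$. Then $\ip{r_l}{G(\xi)}\le\alpha/8$, so $\vartheta_l=1$ and $\bar b_l=-4$. At $z'$ we have $|s_l|\le1$, so $\rho_l(z)=\rho_l(z')=0$. By (F2), $Y_l^0=Y_l(z)=\ip{r_l}\xi+\gamma$. Hence $z_l\ge\ip{r_l}{u_0}+\gamma/2$ for small $\varepsilon$.

Let agent $0$ move to $u_0-t\bar G$, with $t=\gamma/(10B\max_l\|r_l\|)\le1$. The constraints with $\ip{r_l}{\bar G}\ge0$ remain satisfied, and the others have enough slack. The new point has norm at most $(1-t)2B+tB$, so it is feasible. By \eqref{B4} and Lemma~\ref{guide}(b), the move lowers $J_0$ by at least $\nu t\|\bar G\|^2/4\ge\nu t/(400B^2)$. For small $\varepsilon$ this exceeds $\varepsilon$, a contradiction.
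\end{proof}

\subsection{The query bound}

Draw the $a_i$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. We may assume that the algorithm makes exactly $T-1$ queries and outputs a point of $\Omega$. The \emph{test points} of a query $(u_0,z)$ are the points that Lemma~\ref{local} assigns to $z$ and to all the $z^{(l)}$. There are $\poly$ of them. The output counts as query $T$, with the single test point $u_0$.

Consider a simulated run in which query $k<T$ is answered by the rules of Lemmas~\ref{pref} and~\ref{local}, with $q_i$ replaced by $0$ for $i\ge k$. If these rules are ambiguous, a fixed default answer is returned. By Lemma~\ref{guide}(c), this answer uses only $a_1,\dots,a_k$. So query $k$ is independent of $a_k,\dots,a_T$.

For $y$ independent of $a_i$, Hoeffding's inequality gives
\[
\Pr\big(|\ip{a_i}y|>\eta\|y\|\big)\le2e^{-n\eta^2/2}\le2e^{-5D}.
\]
Note that $4B\eta\le\tau/2$, and take a union bound over $T^2\poly$ events. For large $D$, with probability at least $1-2^{-D-1}$, both of the following hold:
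\begin{itemize}
\item the vectors satisfy \eqref{coh};
\item for all $k\le i\le T$, every test point $y$ of query $k$ has $|\ip{a_i}y|\le\tau/2$.
\end{itemize}
On this event, Lemmas~\ref{guide}(c), \ref{pref} and~\ref{local} show by induction that the simulated run is the true run. By Lemma~\ref{loc}, its output is not an $\varepsilon$-GNE. Conditioned on \eqref{coh}, the success probability is therefore at most $2^{-D}$. The same bound then holds for some game in the family. \qed

\section{Proof of Theorem \ref{t3}}\label{appC}

\emph{Part (i):} At the end of each holding interval, Assumption~\ref{a2} gives $|h_i(x)-J_i(\hat u^s)|\le\delta^2$. So Assumption~\ref{a1} holds with $c_i^s=h_i(x)$. The proof of Theorem~\ref{t1} allows arbitrary, history-dependent errors of this size.

\emph{Part (ii):} The test points are feasible by convexity. With the tests, a round has at most $11m/\delta^2\le\eta^{-2}$ samples, so Appendix~\ref{appA} applies unchanged. Write $p=v_i^t-u_i^t$, so that $\|p\|\le2$. By \eqref{par}, $2\delta^2/\theta\le\sigma\le\varepsilon/100$.

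Suppose that agent $i$ is content. If $\|p\|\le\theta$, then $-\ip{F_i^t}p\le\theta$. Otherwise its reading did not decrease, so
\[
-2\delta^2\le J_i(u_i^t+\theta p,u_{-i}^t)-J_i(u^t)\le\theta\ip{F_i^t}p+2\theta^2 .
\]
In both cases Lemma~\ref{dir} gives $\Gamma_i(u^t)\le2\theta+2\sigma\le3\theta$. Hence the scheme can only stop at a $3\theta$-GNE.

Suppose that agent $i$ is not content. Then $\|p\|>\theta$ and its reading decreased. Strong convexity gives $\theta\ip{F_i^t}p+\mu\theta^4/2\le2\delta^2$. Hence
\[
\Gamma(u^t)\ge-\ip{F_i^t}p\ge\mu\theta^3/2-\sigma>\varepsilon .
\]
By Theorem~\ref{t1}, this cannot happen in every round $1\le t\le\lceil\eta^{-3}\rceil$. Multiplying this number of rounds by the samples per round and the holding time gives the time bound. Once the input is frozen, Assumption~\ref{a2} gives exponential convergence of the state. \qed

\end{document}
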